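# More Inner Steps Can Mean More Outer Iterations: Lower Bounds for Jacobi–Davidson Methods and Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Solving the Jacobi–Davidson correction equation more accurately is expected to reduce the number of outer iterations. We prove that, far from convergence, it can do the opposite. Consider the unrestarted method for a symmetric matrix, with $n_g$ unpreconditioned MINRES steps per iteration. Assume that the spectral measure of the starting vector has a regular density near its mean, down to a scale $\eta$, and satisfies one nondegeneracy condition. For large $n_g\le\eta^{-1/2}$, iteration $k\le n_g^c$ then raises the Ritz value by $n_g^{-1/2}$, up to factors polynomial in $k$. Here $c>0$ is a constant. Hence at least $n_g^c$ outer iterations are needed, whatever the spectral gap. For exact solves and a regular start, we prove that every method whose shifts lie between its extreme Ritz values needs $\eta^{-1/2}$ solves, up to logarithms. This second bound allows restarts and deflation, and its exponent is optimal. Both results apply to well-separated canonical correlation problems, on which the Lanczos method needs only logarithmically many steps.

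**Keywords:** Jacobi–Davidson; canonical correlation analysis; MINRES; inner–outer iteration; lower bounds

## 1. Introduction

Let $A$ and $B$ be the positive definite covariance matrices of two data sets, and let $C$ be their cross-covariance matrix. Canonical correlation analysis (CCA) asks for the leading singular triplets of $\tilde C=A^{-1/2}CB^{-1/2}$. Equivalently, it asks for the leading eigenpairs of

$$
\begin{bmatrix}0&\tilde C\\ \tilde C^T&0\end{bmatrix}. \tag{1}
$$

Teng and Zhang [1] adapted the Jacobi–Davidson (JD) method [2,3] to this problem. Their algorithm, JDCCA, keeps one search space for each data set. They proved local cubic convergence when the correction equation is solved exactly. In their large experiments it is solved by $n_g$ steps of MINRES [4], and the number of outer iterations falls as $n_g$ grows. This raises two questions. Does more inner work always help? How long does the method take to reach the region of fast convergence?

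Most of the existing theory concerns the last phase of the iteration. This includes the analyses of inner stopping rules [5,6] and of recent variants [7,8]. Aishima [9] proved global convergence of restarted methods to some eigenvalue. Practitioners know that an early Ritz value can be a poor shift and often replace it by a fixed target [10], and Wu and Pang [11] studied stagnation of the expansion. Potential theory describes rational Ritz values when the number of steps is proportional to the dimension and the distribution of the poles is given [12]. We know of no published lower bound on the number of outer iterations that grows with the number of inner steps.

We prove two lower bounds in exact arithmetic. Both assume that the spectrum, weighted by the start, has a regular density near the initial Ritz values down to a scale $\eta$. For random starts on the problems of Section 4, $\eta$ is close to the reciprocal of the dimension.

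- **A fixed number of MINRES steps (Theorem 1).** Let $n_g\to\infty$ with $n_g\le\eta^{-1/2}$, and assume a nondegeneracy condition. Then unrestarted, unpreconditioned JD needs at least $n_g^c$ outer iterations. For each fixed $k$, the gain in iteration $k$ has exact order $n_g^{-1/2}$. The theorem covers JDCCA when $A=B=I$, $C$ is symmetric positive semidefinite and the two starting vectors agree.
- **Exact solves (Theorem 2).** Every method whose shifts stay between its extreme Ritz values needs $\eta^{-1/2}$ solves, up to logarithms. This covers JDCCA for general $C$, with any restart or deflation. The exponent $1/2$ is optimal for this class.

Section 2 fixes notation and states three results on polynomials. Section 3 contains the main theorems, Section 4 applies them to CCA, and Section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

Throughout, $H$ is a real symmetric $N\times N$ matrix with $\|H\|\le1$, and $W\in\mathbb R^{N\times b}$ has orthonormal columns. Put

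$$G(\zeta)=W^T(\zeta-H)^{-1}W .$$

We call $(H,W)$ **$(\Gamma,\eta)$-regular** on an interval $\mathcal I$ if

$$
\|G(x+iy)\|\le\Gamma,\qquad -\operatorname{Im}G(x+iy)\succeq\Gamma^{-1}I\qquad(x\in\mathcal I,\ \eta\le y\le1). \tag{2}
$$

We write $X\lesssim Y$ if $X\le\kappa Y$, where $\kappa$ depends only on the fixed parameters of the statement at hand. We write $X\asymp Y$ if also $Y\lesssim X$.

For the rest of this section let $W=v$ be a single vector and let $\theta_0=v^THv$. Assume (2) on $\mathcal I=[\theta_0-\ell,\theta_0+\ell]$, where $0<\ell\le1$. Let $\mu$ be the spectral measure of $v$. We identify $f(H)v$ with the polynomial $f\in L^2(\mu)$, so that $v=1$ and $H$ is multiplication by $\lambda$.

For $a\ge1$, comparison of Poisson kernels gives

$$
\frac{\mu([x-y,x+y])}{2y}\le-\operatorname{Im}G(x+iy)\le\frac{\mu([x-ay,x+ay])}{y}-\frac2a\operatorname{Im}G(x+iay).
$$

Taking $a=4\Gamma^2$ shows that

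$$
\frac{|J|}{16\Gamma^3}\le\mu(J)\le\Gamma|J|\qquad\text{for intervals }J\subset\mathcal I\text{ with }|J|\ge8\Gamma^2\eta. \tag{3}
$$

For $t\in[-1,1]$ and large $d$ there is a polynomial $R_t$ of degree at most $d$ such that

$$
R_t(t)=1,\qquad |R_t(\lambda)|\lesssim(1+d|\lambda-t|)^{-2}\ \text{ on }[-1,1], \tag{4}
$$

and $R_t\ge1/2$ on an interval of length $\asymp1/d$ around $t$. Indeed, take $(T_j(w)/(jw))^2$, where $w=(\lambda-t)/2$ and $T_j$ is the Chebyshev polynomial of the largest odd degree $j\le d/2$.

**Lemma 1.** *Let $D$ be sufficiently large and $D\eta$ sufficiently small. If $\deg f\le D$ and $|\theta-\theta_0|\le\ell/8$, then*

$$|f(\theta)|\lesssim D^{1/2}\|f\|,\qquad |f'(\theta)|\lesssim D^{3/2}\|f\|.$$

*If moreover $u$ is a polynomial and $(\lambda-\theta)u-f$ is constant, then*

$$\|u\|\lesssim D\|f\|,\qquad|\langle u,1\rangle|\lesssim D^{1/2}\log D\,\|f\|.$$

The next lemma shows that a minimal residual polynomial is concentrated near the shift. It needs no regularity outside a shrinking window.

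**Lemma 2.** *Let $d$ be sufficiently large and put $s=d^{-3/5}$. Let $\nu$ be a positive measure on $[-1,1]$ of mass at most $2$. Suppose that $\Gamma_1^{-1}|J|\le\nu(J)\le\Gamma_1|J|$ for all intervals $J\subset[\theta-2s,\theta+2s]$ with $|J|\ge d^{-7/4}$. Let $p$ minimize $\|p\|_\nu$ subject to $\deg p\le d+1$ and $p(\theta)=1$. Then there is $\beta=\beta(\Gamma_1)\in(0,1/10]$ such that*

$$\|p\|_\nu^2\lesssim d^{-1},\qquad\int_{|\lambda-\theta|>s}p^2\,d\nu\lesssim d^{-\beta}\|p\|_\nu^2 .$$

These lemmas are proved in Appendices A.1 and A.2. We also need a known result. Let $P_j$ be the orthonormal polynomials of $\mu$, and put

$$Q_j=\int\frac{P_j(\lambda)-P_j(\theta_0)}{\lambda-\theta_0}\,d\mu(\lambda).$$

**Lemma 3** (de Branges; see [13, Chapter 5] and [14])**.** *Consider a sequence of triples $(\mu,\theta_0,d)$, and put $T=\sum_{j\le d+1}(P_j(\theta_0)^2+Q_j^2)$. Suppose that $G(\theta_0+\zeta/T)$ tends to a nonreal constant $G_*$, locally uniformly in the upper half-plane. Then*

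$$
\frac1T\sum_{j\le d+1}\begin{bmatrix}P_j(\theta_0)\\Q_j\end{bmatrix}\begin{bmatrix}P_j(\theta_0)\\Q_j\end{bmatrix}^T\longrightarrow\frac1{1+|G_*|^2}\begin{bmatrix}1&\operatorname{Re}G_*\\\operatorname{Re}G_*&|G_*|^2\end{bmatrix}.
$$

This is the continuity of the inverse spectral map for trace-normalized canonical systems. The left side is the integral over $[0,1]$ of the Hamiltonian of the Jacobi matrix, rescaled by $T$. The right side is the constant Hamiltonian belonging to a constant Weyl function. This use of rescaling is taken from [14].

## 3. The Main Results

### 3.1. Correction Equation Solved by MINRES

Start from $\mathcal S_0=\operatorname{span}\{v\}$. Iteration $k+1$ of JD consists of three steps.

1. Compute the largest Ritz value $\theta_k$ of $H$ on $\mathcal S_k$, with a unit Ritz vector $x$.
2. Starting from zero, apply $n_g$ unpreconditioned MINRES steps to
$$(I-xx^T)(H-\theta_k)(I-xx^T)t=-(H-\theta_k)x,\qquad t\perp x .$$
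3. Set $\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{t\}$.

We consider a sequence of problems $(H,v,\eta,n_g)$, with $\Gamma$, $\ell$ and $G_*$ fixed, satisfying the following assumptions.

- **(A1)** $(H,v)$ is $(\Gamma,\eta)$-regular on $[\theta_0-\ell,\theta_0+\ell]$.
- **(A2)** $G(\theta_0+iy)\to G_*$ whenever $y\to0$ with $y\ge\eta$, and $\operatorname{Re}G_*\ne0$.
- **(A3)** $n_g\to\infty$ and $n_g\le\eta^{-1/2}$.

**Theorem 1.** *Under (A1)–(A3) there are constants $c=c(\Gamma)\in(0,1/10]$ and $\kappa=\kappa(\Gamma,\ell,G_*)$ such that, for all but finitely many problems of the sequence,*

$$
\frac{1}{\kappa k^{7}\sqrt{n_g}}\le\theta_k-\theta_{k-1}\le\frac{\kappa k^{3/2}}{\sqrt{n_g}}\qquad(1\le k\le n_g^c). \tag{5}
$$

*In particular, the first $n_g^c$ outer iterations together raise the Ritz value by at most $\kappa n_g^{-1/4}$, although $\lambda_{\max}(H)\ge\theta_0+\ell/2$.*

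The proof is in Appendix A.3. Its idea is that each iteration adds a vector concentrated near the current shift, whose coupling to $v$ is only about $n_g^{-1/2}$. The difficulty is that the Rayleigh–Ritz procedure could amplify the errors of the inner solves until they became useful search directions. Two facts prevent this. Old errors enter the next step through a combination with positive weights of sum less than one. Also, Lemma 2 keeps each new error away from all later shifts.

Some nondegeneracy is needed for (5). If $\mu$ is symmetric about $\theta_0$, the first correction is an even function of $\lambda-\theta_0$, and $\theta_1=\theta_0$.

### 3.2. Correction Equation Solved Exactly

A **Ritz-shifted chain** is a sequence of spaces

$$
\mathcal S_0=\operatorname{span}W,\qquad\mathcal S_{j+1}=\mathcal S_j+\operatorname{span}\{t_j\},\qquad t_j\notin\mathcal S_j,\qquad(H-\sigma_j)t_j\in\mathcal S_j, \tag{6}
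$$

with $\sigma_j\in[\theta_j^-,\theta_j^+]$. Here $\theta_j^-$ and $\theta_j^+$ are the extreme Ritz values on $\mathcal S_j$. The shifts and right-hand sides may be chosen with full knowledge of $H$. Restarted methods are included by letting $\mathcal S_j$ be the span of everything generated so far.

**Theorem 2.** *Let $0<\ell\le1$ and $0<\eta\le1/3$. Let $(H,W)$ be $(\Gamma,\eta)$-regular on $[\theta_0^--2\ell,\theta_0^++2\ell]$. Then every Ritz-shifted chain satisfies*

$$\theta_k^+-\theta_0^+\le\kappa\,k\,\eta^{1/2}\log^{3/2}(1/\eta),\qquad\kappa=\kappa(b,\Gamma,\ell).$$

The proof is in Appendix A.4. Example 3 shows that the exponent $1/2$ cannot be improved.

### 3.3. The Two-Space Method

In whitened coordinates, JDCCA extracts the leading singular triplet $(\theta,x,y)$ of $\tilde C$ from a pair of spaces $\mathcal U,\mathcal V$. Let $\hat H$ be the matrix (1), let $z=(x;y)$, and let $\Pi$ project onto the span of $(x;0)$ and $(0;y)$. The method solves

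$$(I-\Pi)(\hat H-\theta)(I-\Pi)e=-(\hat H-\theta)z,\qquad\Pi e=0, \tag{7}$$

and adds the two blocks of $e$ to $\mathcal U$ and $\mathcal V$. Denote its unit starting vectors by $u_0$ and $v_0$.

**Proposition 1.**

*(a) Let $A=B=I$, let $C$ be symmetric positive semidefinite, and let $u_0=v_0$ with $Cv_0\ne0$. Then unrestarted JDCCA with $n_g$ MINRES steps has the same Ritz values $\theta_k$ as the method of Section 3.1 applied to $(C,v_0)$.*

*(b) For any data, $k$ iterations of JDCCA with exact solves stay inside a Ritz-shifted chain of length at most $2k$ for $\hat H$ and $W=\operatorname{diag}(u_0,v_0)$. Restarts and deflation are allowed.*

**Proof.** (a) If $\mathcal U=\mathcal V$, the projected matrix is positive semidefinite and nonzero, so $x=y$. The right side of (7) then has equal blocks. On vectors with equal blocks, the operator acts as the one-space correction operator. Hence MINRES returns $e=(t;t)$, and the spaces remain equal.

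(b) Let $\mathcal S$ be the direct sum of the accumulated left and right spaces. Equation (7) gives $(\hat H-\theta)(z+e)\in\mathcal S$. Deflation changes this vector only by locked vectors, which lie in $\mathcal S$. The matrix $\Sigma=\operatorname{diag}(I,-I)$ preserves $\mathcal S$ and anticommutes with $\hat H$, so $(\hat H+\theta)\Sigma(z+e)\in\mathcal S$. Adding the blocks of $e$ is the same as adding $z+e$ and $\Sigma(z+e)$. Both shifts $\pm\theta$ are Rayleigh quotients of vectors in $\mathcal S$. $\square$

## 4. Examples

The examples are analytic. The following lemma verifies their hypotheses.

**Lemma 4.** *Let the eigenvalue distribution of $H$ converge weakly to a measure with mean $a$ and a positive Lipschitz density near $a$. Suppose that the two measures differ by at most $\varepsilon_N$ on every subinterval of a fixed neighborhood of $a$. Let $\eta\to0$ with $\eta/(\varepsilon_N+N^{-1}\log N)\to\infty$, and let $v$ be uniform on the sphere. Then, outside events of probability $o(1)$, (A1) holds and the limit in (A2) exists. It is the boundary value at $a$ of the limiting Stieltjes transform. The same is true if $v$ has equal weight on all eigenvectors.*

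**Proof.** Let $\zeta=x+iy$ with $x$ near $a$ and $\eta\le y\le1$. By integration by parts, $N^{-1}\operatorname{tr}(\zeta-H)^{-1}$ differs from the limiting transform by $O(\varepsilon_N/y)+o(1)$. That transform is continuous up to the real axis, and its imaginary part is negative and bounded away from zero. This settles the case of equal weights.

For random $v$, we have $\|(\zeta-H)^{-1}\|_F^2\lesssim N/y$ and $\|(\zeta-H)^{-1}\|\le1/y$. The Hanson–Wright inequality [15], applied on a grid of mesh $N^{-3}$, shows that $G$ differs uniformly from the normalized trace by $O((\log N/(N\eta))^{1/2})$. Likewise $\theta_0\to a$. $\square$

For comparison, one MINRES step returns a multiple of the residual. So $n_g=1$ gives the Lanczos method, as long as this multiple is nonzero. For a random start and at least $2k+4$ distinct eigenvalues, it is almost surely nonzero in iteration $k+1$. Indeed, the first $2k+3$ moments of $\mu$ have a joint density, and vanishing would determine the last from the others. With a fixed gap, Lanczos reaches accuracy $1/N$ in $O(\log N)$ steps with probability $1-o(1)$ [16].

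**Example 1.** Let $A=B=I_n$. Let $C$ be diagonal, with entries $0.9$ and $\frac12(i/n)^2$ for $1\le i<n$. Let $u_0=v_0$ be either uniform on the sphere or the normalized vector of ones, as in [1]. Lemma 4 applies with $a=1/6$ and $\eta=n^{-1}\log^2n$, and

$$\operatorname{Re}G_*=\mathrm{p.v.}\int_0^1\frac{dt}{1/6-t^2/2}=\sqrt3\,\log(2+\sqrt3)\ne0 .$$

By Theorem 1 and Proposition 1(a), unrestarted JDCCA needs at least $n_g^c$ outer iterations whenever $n_g\to\infty$ and $n_g\le\sqrt n/\log n$. In particular, from the random start and with probability $1-o(1)$, it needs $O(\log n)$ outer iterations for $n_g=1$, but $n^{\Omega(1)}$ for $n_g=\lfloor n^{1/3}\rfloor$. The gap exceeds $0.4$.

**Example 2.** Take $n_s$ samples of two independent standard Gaussian views, of dimensions $c_1n_s$ and $n=c_2n_s$. Assume $0<c_2\le c_1$, $c_1+c_2<1$ and $c_1\ne1/2$. Let $H=\tilde C^T\tilde C$, with a uniform start.

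Yang [17, Theorem 2.5] proved that, for each $\varepsilon>0$ and with probability $1-o(1)$, the bulk eigenvalues of $H$ are within $n^{-1+\varepsilon}$ of the quantiles of the density

$$\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi c_2x(1-x)},\qquad\lambda_\pm=\left(\sqrt{c_1(1-c_2)}\pm\sqrt{c_2(1-c_1)}\right)^2 .$$

This density has mean $c_1$. The formula for its Stieltjes transform in [17] gives $\operatorname{Re}G_*=(1-2c_1)/(2c_1(1-c_1))\ne0$. Hence Theorem 1 applies whenever $n_g\to\infty$ and $n_g\le n^{1/2-\varepsilon}$.

Now give one pair of features a correlation $\rho$ with $\rho^2>\lambda_+$. This alters one row of one data matrix, so eigenvalue counts change by $O(1)$ and the conclusion persists. The largest eigenvalue is now at least $\rho^2-o(1)$, while by interlacing the second is at most $\lambda_++o(1)$. Thus the separation between $n_g=1$ and $n_g=\lfloor n^{1/3}\rfloor$ also holds for one-space JD in this standard statistical model.

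**Example 3.** Let $A=B=I_n$. Let $C$ be diagonal, with entries $0.9$ and $i/(2n)$ for $1\le i<n$. Let $u_0,v_0$ be independent and uniform. The proof of Lemma 4, applied entrywise, gives

$$G(\zeta)=\tfrac1{2n}\operatorname{tr}(\zeta-\hat H)^{-1}\,I_2+o(1)$$

near zero, with $\eta=n^{-1}\log^2n$. Also $\theta_0^\pm=o(1)$. By Theorem 2, with probability $1-o(1)$, every Ritz-shifted chain needs $\gtrsim\sqrt n/\log^{5/2}n$ steps to reach a Ritz value of $0.1$. By Proposition 1(b), the same holds for exact JDCCA with any restart.

On the other hand, $O(\sqrt{n\log n})$ steps with the admissible shift $0$ suffice. Let $\phi$ map $[4,(2n/r)^2]$ affinely onto $[-1,1]$, and put

$$F(y)=T_r(\phi(y))\prod_{i\le r}\left(1-\frac{i^2y}{4n^2}\right).$$

Then $|F|\le1$ at all eigenvalues of $C^{-2}$ except $0.9^{-2}$. There $|F|\ge\frac14e^{c'r^2/n}$, with an absolute $c'>0$, provided that $r^3=o(n^2)$. Take $r$ to be a large multiple of $\sqrt{n\log n}$. After at most $4r+1$ steps the chain contains $(F(C^{-2})u_0;0)$ and $(0;C^{-1}F(C^{-2})u_0)$. With probability $1-o(1)$, both are within angle $1/n$ of the leading singular directions, so the largest Ritz value is $0.9-o(1)$.

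## 5. Conclusions

Under (A1)–(A3), each early iteration of unrestarted JD gains an amount of order $n_g^{-1/2}$, and at least $n_g^c$ outer iterations are needed. With exact solves and a regular start, no restart or extraction rule removes the slow phase as long as the shifts stay between the extreme Ritz values. These results give a quantitative reason for using few inner steps, or a target outside the bulk, at the beginning of a run.

Theorem 1 is asymptotic, so it does not contradict the experiments of [1], where $n_g\le40$. We have not optimized $c$. We have also not proved Theorem 1 for restarted or preconditioned iterations, or for the two-space method beyond Proposition 1(a).

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** Let $|\theta-\theta_0|\le\ell/2$. Put $t=2(\lambda-\theta)/\ell$ and $F=f\cdot(1-t^2)^{10D}$. Chebyshev's growth bound gives

$$\max_{|t|\le1}|f|\le8^D\max_{|t|\le1/4}|f|.$$

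Since $8(4/5)^{10}<1$, the maximum of $|F|$ on $|t|\le1$ is attained in $|t|\le1/2$. By Bernstein's inequality, $|F|$ is at least half this maximum on an interval of length $\asymp1/D$. On that interval $|f|\ge|F|\ge|f(\theta)|/2$, so (3) gives the first bound. Bernstein's inequality then gives the second, for $|\theta-\theta_0|\le\ell/4$.

For the remaining bounds, note that $u=(f-f(\theta))/(\lambda-\theta)$. On $|\lambda-\theta|\le1/D$ use the bound for $f'$. On the complement, use the bound for $f(\theta)$, the Cauchy–Schwarz inequality, and the following consequences of (3):

$$\int_{|\lambda-\theta|>1/D}\frac{d\mu}{(\lambda-\theta)^2}\lesssim D,\qquad\int_{|\lambda-\theta|>1/D}\frac{d\mu}{|\lambda-\theta|}\lesssim\log D.\qquad\square$$

### Appendix A.2

**Proof of Lemma 2.** The window contains more than $d+2$ support points of $\nu$, so $p$ is unique. By (4),

$$\|p\|_\nu^2\le\|R_\theta\|_\nu^2\lesssim d^{-1}+(ds)^{-4}\lesssim d^{-1}.$$

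By minimality, $\Phi=(\lambda-\theta)p$ is orthogonal to all polynomials of degree at most $d$. Hence it has degree $m\in\{d+1,d+2\}$ and real simple zeros $x_1<\dots<x_m$. Interpolatory quadrature at these nodes is exact through degree $m+d\ge2m-2$. The Lagrange polynomials

$$L_i=\frac{\Phi}{\Phi'(x_i)(\lambda-x_i)}$$

are therefore orthogonal, and the quadrature weights are $\omega_i=\|L_i\|_\nu^2$. We use the Chebyshev–Markov–Stieltjes inequality [18, Section I.5] and the Erdős–Turán inequality [19]:

$$\omega_i\le\nu([x_{i-1},x_{i+1}]),\qquad L_i+L_{i+1}\ge1\ \text{ on }[x_i,x_{i+1}]. \tag{8}$$

Suppose that $|t-\theta|\le3s/2$ and that the node nearest to $t$ is at distance $\delta$. Quadrature gives $1/d\lesssim\|R_t\|_\nu^2\lesssim(d\delta)^{-4}$. So the gaps between nodes in this region have length $O(d^{-3/4})$.

Call a gap of length $\Delta$ *good* if $\Delta\ge3d^{-7/4}$ and both neighboring gaps have length at most $2\Delta$. The gaps shorter than $3d^{-7/4}$ have total length $O(d^{-3/4})$. From any other gap, move repeatedly to a neighbor more than twice as long. This ends at a good gap within distance $O(d^{-3/4})$. The gaps ending at a given good gap have total length at most $3\Delta$. Consequently, for $d^{-2/3}\le t\le s/2$, the good gaps inside $(\theta+t,\theta+2t)$ have total length at least $t/10$.

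For such a gap, let $x_j$ be the endpoint with the smaller $|\Phi'|$. By (8), $|\Phi|\ge\Delta|\Phi'(x_j)|/6$ on the middle third of the gap, and $\omega_j\lesssim\Delta$. Therefore

$$\left\|\frac{\Phi}{\lambda-x_j}\right\|_\nu^2=\Phi'(x_j)^2\omega_j\lesssim\Delta^{-2}\int_{\rm gap}\Phi^2\,d\nu .$$

Let $F$ be the sum of $\Delta\,\Phi/(\lambda-x_j)$ over these gaps, and put $E(t)=\int_{|\lambda-\theta|>t}p^2d\nu$. Each node is used at most twice, so orthogonality gives

$$\|F\|_\nu^2\lesssim t^2\,(E(t)-E(2t)).$$

For $|\lambda-\theta|>2t$, every ratio $(\lambda-\theta)/(\lambda-x_j)$ is at least $1/2$, so $|F|\ge t|p|/20$. It follows that $E(2t)\le\kappa(E(t)-E(2t))$, that is,

$$E(2t)\le\frac{\kappa}{1+\kappa}E(t).$$

Iterating over the dyadic scales between $d^{-2/3}$ and $d^{-3/5}$ proves the lemma. $\square$

### Appendix A.3

**Proof of Theorem 1.** Put $d=n_g$ and $s=d^{-3/5}$. Let $\beta$ be given by Lemma 2 for $\Gamma_1=32\Gamma^3$. Fix an integer $1\le K\le d^c$. Except in Step 1, we use Lemma 1 with $D=3Kd$. This is allowed because $\eta\le d^{-2}$.

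Write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\lesssim(K\log d)^aY$ for an absolute constant $a$. The induction hypotheses below have explicit constants, so the finitely many exponents $a$ that occur do not depend on the step. We choose $c$ so small that every quantity shown to be $\prec d^{-\beta/4}$ is $o(1)$.

The MINRES search space is the orthogonal complement of $x$ in $\operatorname{span}\{x,Hx,\dots,H^dx\}$. Hence $y=x+t$ solves

$$
\text{minimize }\|g\|\quad\text{subject to}\quad(\lambda-\theta)y=\gamma x+g,\quad y=\pi x,\quad\deg\pi\le d,\quad\langle y,x\rangle=1, \tag{9}
$$

where $\gamma\in\mathbb R$ is free.

We prove two statements by induction on $k\le K$.

**(I$_k$)** $\mathcal S_k=\operatorname{span}\{1,u_0,\dots,u_{k-1}\}$. For $j<k$ there are polynomials $h_j$ of degree at most $(j+1)d+1$ such that

$$(\lambda-\theta_j)u_j=1+g_j,\qquad g_j=\sum_{i\le j}a_{ji}h_i,\qquad0\le a_{ji}\le1,$$

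$$\|h_j\|\le\kappa_0d^{-1/2},\qquad\|h_j\mathbf 1_{|\lambda-\theta_j|>2s}\|\le d^{-1/2-\beta/4}. \tag{10}$$

**(II$_k$)** With $\alpha_+=\kappa_1Kd^{-1/2}$ and $\alpha_-=\kappa_1^{-1}K^{-2}d^{-1/2}$,

$$\frac{\alpha_-^2}{4K^{3/2}\alpha_+}\le\theta_j-\theta_{j-1}\le2K^{1/2}\alpha_+\qquad(1\le j\le k).$$

The constant $\kappa_0$ is fixed by Step 1 and Lemma 2. Then $\kappa_1$ is fixed in Step 2. Statement (II$_K$) gives (5) for $k=K$. The last assertion of the theorem follows by summation and (3).

**Step 1: proof of (I$_1$).** Here $x=1$. Problem (9) minimizes $\|g\|$ over $\deg g\le d+1$ subject to

$$\int\frac{g(\lambda)-g(\theta_0)}{\lambda-\theta_0}\,d\mu=1,$$

and $\gamma=-g(\theta_0)$. With all sums over $j\le d+1$, the solution is

$$g=\frac{\sum Q_jP_j}{\sum Q_j^2},\qquad\gamma=-\frac{\sum Q_jP_j(\theta_0)}{\sum Q_j^2}.$$

Lemma 1 and (4) give $\sum P_j(\theta_0)^2\asymp d$ and $\sum Q_j^2\lesssim d\log^2d$. So the number $T$ of Lemma 3 satisfies $T\to\infty$ and $T\eta\to0$. By (A2), $G(\theta_0+\zeta/T)\to G_*$ on the imaginary axis. These functions form a normal family, so the convergence is locally uniform. Also $G_*$ is nonreal by (A1). Lemma 3 now gives

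$$\sum Q_j^2\asymp d,\qquad\gamma\to-\operatorname{Re}G_*/|G_*|^2\ne0.$$

Set $u_0=y/\gamma$ and $h_0=g_0=g/\gamma$. Then $\|h_0\|\lesssim d^{-1/2}$.

To bound the tail, put $\mathcal K_t=\sum P_j(t)P_j$, so that

$$\sum Q_jP_j=\int\frac{\mathcal K_t-\mathcal K_{\theta_0}}{t-\theta_0}\,d\mu(t).$$

We split this integral into three parts.

- The range $|t-\theta_0|\le d^{-3/2}$ contributes norm $O(1)$, since $\|\partial_t\mathcal K_t\|\lesssim d^{3/2}$ by Lemma 1.
- The integral of $\mathcal K_t/(t-\theta_0)$ over $|t-\theta_0|>s$ is an orthogonal projection of $\mathbf 1_{|\lambda-\theta_0|>s}/(\lambda-\theta_0)$. Its norm is $O(s^{-1/2})=O(d^{3/10})$.
- The rest is a combination of kernels $\mathcal K_t$ with $|t-\theta_0|\le s$, of total weight $O(\log d)$. Each kernel has norm $O(d^{1/2})$ and is a multiple of the minimizer in Lemma 2 at $t$. Its norm on $|\lambda-\theta_0|>2s$ is therefore $O(d^{1/2-\beta/2})$.

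Dividing by $|\gamma|\sum Q_j^2\asymp d$ proves (10) for $j=0$.

**Step 2: (I$_k$) and (II$_{k-1}$) imply (II$_k$).** We have $\|g_j\|\le\epsilon:=\kappa_0Kd^{-1/2}$. Lemma 1 gives $\|u_j\|\lesssim D\epsilon$ and $\langle u_j,1\rangle\prec1$.

By (3), some interval around $\theta_j$ of length $O(\epsilon^2)$ has mass at least $4\epsilon^2$. On this interval $1+g_j$ has norm at least $\epsilon$, so $\|u_j\|\gtrsim1/\epsilon$. Thus, for a suitable $\kappa_1$,

$$\alpha_j:=1/\|u_j\|\in[\alpha_-,\alpha_+].$$

Put $q_j=\alpha_ju_j$. For $i,j<k$,

$$\langle u_i,1+g_j\rangle\prec1,\qquad(\theta_i-\theta_j)\langle u_i,u_j\rangle=\langle u_i,1+g_j\rangle-\langle1+g_i,u_j\rangle .$$

Distinct shifts satisfy $d^{-1/2}\prec|\theta_i-\theta_j|\prec d^{-1/2}$. Hence the Gram matrix of $(1,q_0,\dots,q_{k-1})$ is $I+O_\prec(d^{-1/2})$. In this basis, the quadratic form of $H-\theta_0$ has matrix

$$
\begin{bmatrix}0&\alpha^T\\\alpha&\operatorname{diag}(\theta_j-\theta_0)\end{bmatrix}+O_\prec(d^{-1}). \tag{11}
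$$

Let $\vartheta-\theta_0$ be the largest eigenvalue of the arrow matrix in (11). That matrix has norm $\prec d^{-1/2}$, so $\theta_k=\vartheta+O_\prec(d^{-1})$. Moreover,

$$\vartheta>\theta_{k-1},\qquad\vartheta-\theta_0=\sum_{j<k}\frac{\alpha_j^2}{\vartheta-\theta_j}.$$

This gives, in turn,

$$\vartheta-\theta_{k-1}\le K^{1/2}\alpha_+,\qquad\vartheta-\theta_0\le2K^{3/2}\alpha_+,\qquad\vartheta-\theta_{k-1}\ge\frac{\alpha_-^2}{2K^{3/2}\alpha_+}.$$

Statement (II$_k$) follows.

**Step 3: the Ritz vector.** Let $k<K$ and $\theta=\theta_k$. Write the unit Ritz vector as $x=\xi+\sum x_jq_j$ with $\xi\ge0$. By (11),

$$\xi^2+\sum x_j^2=1+o(1),\qquad x_j=\frac{\alpha_j\xi}{\theta-\theta_j}+O_\prec(d^{-1/2}).$$

Since $1\prec\alpha_j/(\theta-\theta_j)\prec1$, the numbers $\xi$ and $x_j$ are all positive, and their reciprocals are $\prec1$. Define

$$w_j=\frac{\alpha_jx_j}{\theta-\theta_j}>0,\qquad\Omega=\xi+\sum w_j,\qquad z=-\sum w_ju_j,\qquad\bar g=\frac1\Omega\sum w_jg_j .$$

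Then $\xi\Omega=1+o(1)$, so $1/2\le\Omega^2\prec1$. Direct substitution gives

$$x=(\lambda-\theta)z+\Omega(1+\bar g). \tag{12}$$

We also have

$$M:=\langle z,x\rangle=-\sum\frac{x_j^2}{\theta-\theta_j}+O_\prec(1),\qquad\text{so}\qquad d^{1/2}\prec|M|.$$

Let $|t-\theta|\le2s$ and $i<k$. On $|\lambda-\theta_i|\le2s$ we have $R_t\prec d^{-1}$. So Lemma 1 and (10) give

$$|h_i(t)|\lesssim D^{1/2}\|R_th_i\|\prec d^{-\beta/4}.$$

Hence $g_j(t)=o(1)$, and positivity of the weights gives

$$x(t)=\xi+\sum w_j\frac{\theta-\theta_j}{t-\theta_j}(1+g_j(t))=\Omega(1+o(1)).$$

By (3), the measure $d\nu=x^2d\mu/\Omega^2$ therefore satisfies the hypotheses of Lemma 2 with $\Gamma_1=32\Gamma^3$.

**Step 4: proof of (I$_{k+1}$).** We claim that any polynomial identity $(\lambda-\theta)y=\gamma x+g$ with $\deg g\le D$ implies

$$\langle y,x\rangle=\gamma M+O_\prec\big(|\gamma|+d^{1/2}\|g\|\big). \tag{13}$$

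Put $\tilde u=y-\gamma z$ and $\tilde g=\gamma\Omega\bar g+g$. By (12),

$$(\lambda-\theta)\tilde u=\gamma\Omega+\tilde g,\qquad\langle\tilde u,x\rangle=\langle\gamma\Omega+\tilde g,z\rangle+\Omega\langle\tilde u,1+\bar g\rangle. \tag{14}$$

We know that $\langle1,z\rangle\prec1$, $\|z\|\prec d^{1/2}$ and $\|\bar g\|\prec d^{-1/2}$. Lemma 1 gives $\|\tilde u\|\prec d\|\tilde g\|$ and $\langle\tilde u,1\rangle\prec d^{1/2}\|\tilde g\|$. Thus

$$\langle\tilde u,x\rangle\prec|\gamma|+d^{1/2}\|\tilde g\|\prec|\gamma|+d^{1/2}\|g\|,$$

which proves (13).

Let $p$ be the minimizer of Lemma 2 for $\nu$, and put $y_*=x(1-p)/(\lambda-\theta)$. Then $(\lambda-\theta)y_*=x-px$ and $\|px\|=\Omega\|p\|_\nu\prec d^{-1/2}$. By (13),

$$\langle y_*,x\rangle=M\big(1+O_\prec(d^{-1/2})\big).$$

The vector $y_*/\langle y_*,x\rangle$ is admissible in (9). So the MINRES solution $(y,\gamma,g)$ satisfies

$$\|g\|\le\big(1+O_\prec(d^{-1/2})\big)\frac{\Omega\|p\|_\nu}{|M|}\prec d^{-1}.$$

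Applying (13) to this solution gives $\gamma M=1+O_\prec(d^{-1/2})$.

By (9), $g=-\gamma\tilde px$ for a polynomial $\tilde p$ with $\deg\tilde p\le d+1$ and $\tilde p(\theta)=1$. The last two estimates show that $\|\tilde p\|_\nu\le(1+O_\prec(d^{-1/2}))\|p\|_\nu$. Since $p$ is the minimizer, $\tilde p-p\perp p$ in $L^2(\nu)$. Therefore

$$\|\tilde p-p\|_\nu\prec d^{-1/4}\|p\|_\nu .$$

Set

$$u_k=\frac{y-\gamma z}{\gamma\Omega},\qquad h_k=\frac{g}{\gamma\Omega}=-\frac{\tilde px}{\Omega}.$$

Since $z\in\mathcal S_k$, we have $\mathcal S_{k+1}=\mathcal S_k+\operatorname{span}\{u_k\}$. By (14), $(\lambda-\theta)u_k=1+\bar g+h_k$. The weights $w_j/\Omega$ are positive and sum to less than one, so the new coefficients $a_{ki}$ lie in $[0,1]$.

Finally, $\|h_k\|=\|\tilde p\|_\nu\le2\|p\|_\nu\le\kappa_0d^{-1/2}$, where only the constant of Lemma 2 is involved. The same lemma gives

$$\|h_k\mathbf 1_{|\lambda-\theta|>2s}\|\prec d^{-1/2}\big(d^{-\beta/2}+d^{-1/4}\big).$$

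This implies (10) for $j=k$ and completes the induction. $\square$

### Appendix A.4

**Proof of Theorem 2.** Put $L=\log(1/\eta)$ and $\mathcal I=[\theta_0^--2\ell,\theta_0^++2\ell]$.

**Step 1: a recurrence.** This step is a block form of the known diagonal-plus-semiseparable structure of rational Krylov spaces [20].

Let $\Pi_j$ project onto $\mathcal S_j$, and let $q_j$ be a unit vector spanning $\mathcal S_{j+1}\ominus\mathcal S_j$. Define a linear map $\varphi$ into $\mathbb R^b$ by $\varphi(Ww)=w$ and $\varphi(t_j)=0$. By (6), $Hf-HW\varphi(f)\in\mathcal S_j$ for all $f\in\mathcal S_j$. Hence

$$(I-\Pi_j)H\Pi_j=E_jF_j^T,\qquad\text{where }E_j=(I-\Pi_j)HW,\quad F_j^T=\varphi\circ\Pi_j .$$

Put $\tau_j=\varphi(q_j)$ and $\alpha_j=W^THq_j$. Projecting onto $\mathcal S_j$ and its complement gives

$$(H-\sigma_j)q_j=E_j\tau_j+F_j\alpha_j,\qquad E_{j+1}=E_j-q_j\alpha_j^T,\qquad F_{j+1}=F_j+q_j\tau_j^T. \tag{15}$$

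Let $\xi_j=(\tau_j;\alpha_j)$ and $m_k=\sum_{j<k}\|\xi_j\|^2$. Define

$$\Theta_0(\zeta)=\begin{bmatrix}\zeta-W^THW&I\\-I&0\end{bmatrix},\qquad U_j=\frac{\Theta_j\xi_j}{\zeta-\sigma_j},\qquad\Theta_{j+1}=\Theta_j+U_j\,[-\alpha_j^T,\ \tau_j^T].$$

Using (15) and $W^Tq_j=0$, induction on $j$ gives

$$W^T(\zeta-H)^{-1}[E_j,F_j]=[G,I]\,\Theta_j,\qquad W^T(\zeta-H)^{-1}q_j=[G,I]\,U_j. \tag{16}$$

**Step 2: a bound for $m_k$.** Put $t=k\eta^{1/2}L$. Suppose that $t$ is sufficiently small, that $m_{k-1}\le1/40$, and that $\sigma_j\in[\theta_0^--\ell,\theta_0^++\ell]$ for $j<k$. We show that

$$m_k\le\kappa t^2. \tag{17}$$

Take a real unit vector $f=\sum_{j<k}c_jq_j$, and put $U=\sum c_jU_j$. Each nonzero entry of $U$ is a real rational function, bounded at infinity, with at most $k$ poles and at most $k$ zeros. Call $x\in\mathcal I$ *good* if

$$\sum_a|x-a|^{-1}\le c_*/\eta,$$

where $a$ runs over all these zeros and poles with multiplicity, and $c_*$ is a small constant. Remove the $\eta$-neighborhoods of the points $\operatorname{Re}a$ and apply Markov's inequality to the rest. This shows that the bad points have measure $\lesssim k\eta L$.

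At a good point, integration of the logarithmic derivatives gives

$$\|U(x+i\eta)-U(x)\|\le\|U(x)\|/(12\Gamma^3).$$

By (2), at $x+i\eta$ we have $\|[G,I]\|\le2\Gamma$. Taking imaginary parts also gives $\|w\|\le3\Gamma^2\|[G,I]w\|$ for every real $w$. So (16) yields

$$\|U(x)\|\le6\Gamma^2\,\|W^T(x+i\eta-H)^{-1}f\|.$$

Let $\mathcal T$ map $f$ to the function $W^T(x+i\eta-H)^{-1}f$ in $L^2(\mathcal I)$. As in Kato's theory of smooth operators [21], the resolvent identity shows that $\mathcal T\mathcal T^*$ has kernel

$$\frac{G(x'-i\eta)-G(x+i\eta)}{x-x'+2i\eta}.$$

Convolution with $(x+2i\eta)^{-1}$ has norm at most $2\pi$, so $\|\mathcal T\|^2\le4\pi\Gamma$. Hence $\int_{\rm good}\|U\|^2dx\lesssim1$.

Let $\psi$ be an entry of $U/(1+\sqrt{m_k})$. The recurrence gives

$$\|\Theta_j(x)\|\le(|x|+2)\prod_{l<j}\left(1+\frac{\|\xi_l\|^2}{|x-\sigma_l|}\right).$$

So $|\psi|\lesssim1$ on $\mathbb R\setminus\mathcal I$. On $\mathcal I$,

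$$\log(1+|\psi|)\le\kappa+2\sum_{j<k}\log(1+|x-\sigma_j|^{-1}).$$

The integral of the right side over the bad points is $\lesssim k^2\eta L^2=t^2$. The Poisson–Jensen inequality now gives

$$\log|1\pm it\psi(i)|\le\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+t^2\psi(x)^2)}{1+x^2}\,dx\lesssim t^2 .$$

Thus $|\operatorname{Im}\psi(i)|\lesssim t$. Since $f$ and the entry were arbitrary,

$$\sum_{j<k}\|\operatorname{Im}U_j(i)\|^2\lesssim t^2(1+\sqrt{m_k})^2 .$$

On the other hand,

$$\operatorname{Im}\frac{\Theta_0(i)\xi_j}{i-\sigma_j}=-\frac{\Theta_0(\sigma_j)\xi_j}{1+\sigma_j^2}$$

has norm at least $\|\xi_j\|/6$. Also $\|\Theta_j(i)-\Theta_0(i)\|\le3(e^{1/40}-1)<1/12$. So $\|\operatorname{Im}U_j(i)\|\ge\|\xi_j\|/12$, and (17) follows.

**Step 3: a point that the Ritz values cannot cross.** Let $\delta=3(\kappa t^2\log(2k+1))^{1/2}$, with $\kappa$ from (17), and suppose that $\delta\le1$. From $(\theta_0^++\delta,\theta_0^++2\delta)$ remove the points within $\delta/(4k)$ of a shift. Averaging over the remainder gives a point $z$ with

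$$\sum_{j<k}\frac{\|\xi_j\|^2}{|z-\sigma_j|}\le\frac{4m_k\log(2k+1)}{\delta}<\frac\delta2. \tag{18}$$

We show by induction that $\theta_j^+<z$ for $j\le k$. Assume this for smaller indices, so that $\sigma_l<z$ for $l<j$. Take a nonzero $f=Ww+\sum_{l<j}c_lq_l$, and put $Y=\sum|c_l|\,\|\xi_l\|$. By (15), $q_l^T(H-\sigma_{l'})q_{l'}=\tau_l^T\alpha_{l'}$ for $l\le l'$. Hence

$$
\begin{aligned}
f^T(z-H)f&\ge(z-\theta_0^+)\|w\|^2+\sum(z-\sigma_l)c_l^2-2\|w\|Y-Y^2\\
&\ge(z-\theta_0^+-\delta)\|w\|^2+\sum(z-\sigma_l)c_l^2-\frac2\delta Y^2 .
\end{aligned}
$$

The last expression is positive, by (18) and the Cauchy–Schwarz inequality. Thus $\theta_k^+\le\theta_0^++2\delta$. Symmetrically, $\theta_k^-\ge\theta_0^--2\delta$.

As long as $k\eta^{1/2}L^{3/2}$ is below a small constant, we have $\delta\lesssim k\eta^{1/2}L^{3/2}$, $2\delta\le\ell$ and $m_k\le1/40$. So the hypotheses of Step 2 persist from $k$ to $k+1$, and the theorem follows by induction. For larger $k$ it is trivial, because $\theta_k^+-\theta_0^+\le2$. $\square$
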